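# Exactness of Kronecker Conditioning by a Single Swap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kronecker conditioning, due to Huang, Guestrin and Guibas, applies Bayes' rule to a distribution over permutations using only its low-order Fourier coefficients. Their main guarantee is that a prior known up to order $p$ and a likelihood of order $q\le p$ give a posterior that is exact up to order $p-q$. The original proof rests on character theory and on a quoted theorem of Murnaghan. We prove the guarantee in one paragraph from the definition of the irreducible representations: every error term is a sum that one transposition turns into its own negative. We also derive the conditioning formula by a double count. Finally, we show that the printed guarantee needs two tacit conventions, and we determine exactly when it holds without them.

**Keywords:** Permutations; Approximate Inference; Fourier Analysis; Bandlimiting

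## 1 Introduction

Uncertainty about a ranking, or about which person is on which track in a tracking system, is described by a distribution over permutations. A table of $n!$ probabilities is too large to store, so one often keeps only the low-frequency Fourier coefficients (Kondor et al., 2007; Huang et al., 2008). Observations mix frequencies, however, and discarded coefficients can then affect retained ones. It is important to know which retained coefficients stay correct.

Huang, Guestrin and Guibas (2008), henceforth HGG, answer this question in two steps. Their Proposition 19 gives the Fourier transform of a pointwise product and yields the *Kronecker conditioning* algorithm. Their Theorem 21, which we take as the main theorem, identifies coefficients at which the bandlimited algorithm makes no error. Its proof combines the symmetry of tensor product multiplicities with a vanishing theorem of Murnaghan (1938), which is quoted without proof.

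In this paper we prove both results from textbook Fourier analysis and the standard construction of the irreducibles of $S_n$. The exactness theorem (Theorem 7) needs only the pigeonhole principle and a change of variable. It uses no characters, no branching rule, no Young's rule and no information about tensor product multiplicities. The product formula (Proposition 5) comes from cutting one matrix into blocks in two ways.

Read literally, HGG's Theorem 21 includes false cases (Example 9). Theorem 7 is the version that their proof and examples use. To lose nothing of the literal statement, we show that the same swap proves every one of its true cases (Theorem 11).

## 2 Conditioning over permutations

Let $\sigma\in S_n$ assign the track $\sigma(i)$ to identity $i$. We compose permutations from right to left and write $\epsilon$ for the identity. Given a prior $P$ and a likelihood $L\ge 0$ with $\sum_\sigma L(\sigma)P(\sigma)>0$, the posterior is the pointwise product $LP$ divided by its sum.

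**Example 1.** Alice, Bob and Cathy start on Tracks 1, 2 and 3, and everyone else stays in place. Let $P^+$ be uniform on $\{\epsilon,(1,2,3),(1,3,2)\}$, and let $P^-$ be uniform on $\{(1,2),(1,3),(2,3)\}$. Under either prior, each of the three people is equally likely to be on each of the three tracks.

Now observe Alice on Track 1, so that $L(\sigma)=\mathbb 1\{\sigma(1)=1\}$. Under $P^+$ Bob must be on Track 2, and under $P^-$ he must be on Track 3. Thus the first-order marginals of the prior do not determine those of the posterior.

## 3 The Fourier transform on finite groups

Let $G$ be a finite group, and let $\{\rho_\lambda\}$ be a complete set of inequivalent irreducible complex matrix representations, of degrees $d_\lambda$. The Fourier transform of a function $f$ at a representation $X$ is
$$\hat f_X=\sum_{\sigma\in G}f(\sigma)X(\sigma).$$
We abbreviate $\hat f_{\rho_\lambda}$ to $\hat f_\lambda$. The *regular representation* $R$ acts on a basis indexed by $G$, with $R(\sigma)$ sending $b$ to $\sigma b$. Hence
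$$[\hat f_R]_{a,b}=f(ab^{-1}).\tag{3.1}$$

We use the following standard facts (Serre, 1977, Sections 2.4 and 6.2).

**Theorem 2.**

1. *$R$ is equivalent to the direct sum of $d_\lambda$ copies of each $\rho_\lambda$.*
2. *The map $f\mapsto(\hat f_\lambda)_\lambda$ is a bijection from complex functions on $G$ to families of $d_\lambda\times d_\lambda$ matrices, with inverse*
$$f(\sigma)=\frac1{|G|}\sum_\lambda d_\lambda\operatorname{Tr}\big(\hat f_\lambda\,\rho_\lambda(\sigma^{-1})\big).$$

## 4 Representations of the Symmetric group

Let $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ be a partition of $n$. A *tableau* of shape $\lambda$ places the labels $1,\dots,n$ in left-justified rows of lengths $\lambda_1,\lambda_2,\dots$. In particular, it has $\lambda_1$ columns. Forgetting the order within each row of a tableau $t$ gives a *tabloid* $\{t\}$.

Let $M_\lambda$ be the real vector space that has the tabloids of shape $\lambda$ as an orthonormal basis. The group $S_n$ acts on it by relabelling. Let $K_t$ be the group of permutations that preserve every column of $t$, and define the *polytabloid*
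$$e_t=\sum_{\pi\in K_t}\operatorname{sgn}(\pi)\,\pi\{t\}.$$
The polytabloids span an invariant subspace $V_\lambda\subseteq M_\lambda$. Let $\rho_\lambda$ be the action on $V_\lambda$, written in an orthonormal basis. This is the usual definition of the representation labelled by $\lambda$.

**Theorem 3** (Sagan, 2001, Theorem 2.4.6). *The $\rho_\lambda$ form a complete set of inequivalent irreducible complex representations of $S_n$.*

Another choice of basis, such as the Gel'fand–Tsetlin basis used by HGG, only conjugates the Fourier coefficients and does not affect our results.

The definitions show how a transposition $\pi=(i,j)$ acts on a tabloid $s$ and on a polytabloid $e_t$:
$$\pi s=s\ \text{ if $i,j$ share a row of $s$},\qquad \pi e_t=-e_t\ \text{ if $i,j$ share a column of $t$}.\tag{4.1}$$

Each entry of $\rho_\lambda$ is a function of the form
$$\sigma\mapsto\langle u,\sigma v\rangle,\qquad u,v\in V_\lambda.\tag{4.2}$$
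Since $\rho_\lambda(\sigma^{-1})=\rho_\lambda(\sigma)^T$, Theorem 2 shows that $\hat f$ vanishes outside a set $\Gamma$ of partitions if and only if $f$ is a linear combination of functions (4.2) with $\lambda\in\Gamma$.

We call $n-\lambda_1$ the *order* of $\lambda$. We write $\lambda\trianglerighteq\mu$, and say that $\lambda$ *dominates* $\mu$, if $\lambda_1+\dots+\lambda_i\ge\mu_1+\dots+\mu_i$ for all $i$. The partitions of order at most $p$ are exactly those that dominate $(n-p,1,\dots,1)$.

## 5 Conditioning in the Fourier domain

In this section $G$ is any finite group. Let $X$ be a representation, and choose an invertible $C$ such that $C^{-1}XC$ is a direct sum of copies of the $\rho_\nu$. For any matrix $M$ of the same size as $X$, let $T_\nu(X,M)$ be the sum of the diagonal blocks of $C^{-1}MC$ at the positions of the copies of $\rho_\nu$. Like an ordinary trace, this sum can be computed in whichever decomposition is convenient.

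**Lemma 4.** *$T_\nu(X,M)$ does not depend on $C$.*

*Proof.* For every function $h$, the matrix $C^{-1}\hat h_XC$ is block diagonal with blocks $\hat h_\nu$. Therefore
$$\operatorname{Tr}(M\hat h_X)=\sum_\nu\operatorname{Tr}\big(T_\nu(X,M)\,\hat h_\nu\big).$$
The left side does not involve $C$, and the $\hat h_\nu$ can be prescribed freely. ∎

It follows that $T_\nu$ is unchanged by a simultaneous change of basis in $X$ and $M$. Also, if $X=\bigoplus_cX_c$ and the $M_c$ are the corresponding diagonal blocks of $M$, then taking $C$ block diagonal gives $T_\nu(X,M)=\sum_cT_\nu(X_c,M_c)$.

**Proposition 5** (HGG, Proposition 19). *For all functions $f,g$ on $G$,*
$$\widehat{fg}_\nu=\frac1{d_\nu|G|}\sum_{\lambda,\mu}d_\lambda d_\mu\,T_\nu\big(\rho_\lambda\otimes\rho_\mu,\ \hat f_\lambda\otimes\hat g_\mu\big).\tag{5.1}$$

In HGG's notation, $C$ is the Clebsch–Gordan matrix $C_{\lambda\mu}$ and the last factor is $\sum_\ell A_{\lambda\mu}^{(\nu,\ell)}$.

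*Proof.* We compute $T=T_\nu(R\otimes R,\ \hat f_R\otimes\hat g_R)$ twice. Splitting each factor $R$ into irreducibles shows that $T$ is the sum over $\lambda,\mu$ in (5.1).

Alternatively, split the index set $G\times G$ into the sets $\{(a,ac):a\in G\}$, one for each $c\in G$. On each set, $R\otimes R$ acts as $R$. By (3.1), the corresponding diagonal block of $\hat f_R\otimes\hat g_R$ has $(a,b)$ entry
$$f(ab^{-1})\,g\big(ac(bc)^{-1}\big)=(fg)(ab^{-1}).$$
Every such block is therefore $\widehat{fg}_R$, and $T=|G|\,T_\nu(R,\widehat{fg}_R)=|G|\,d_\nu\,\widehat{fg}_\nu$. ∎

**Example 6.** Let $G=\mathbb Z/2$, and order the index pairs as $00,11,01,10$. Both diagonal blocks of the Kronecker product display the pointwise product:
$$\hat f_R\otimes\hat g_R=\left[\begin{array}{cc|cc}
f_0g_0&f_1g_1&f_0g_1&f_1g_0\\
f_1g_1&f_0g_0&f_1g_0&f_0g_1\\\hline
f_0g_1&f_1g_0&f_0g_0&f_1g_1\\
f_1g_0&f_0g_1&f_1g_1&f_0g_0
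\end{array}\right].$$

## 6 Approximate conditioning by bandlimiting

Return to $G=S_n$. Fix a bandlimit $\lambda^{MIN}$, and let $\Lambda=\{\lambda:\lambda\trianglerighteq\lambda^{MIN}\}$. Kronecker conditioning sets the prior's coefficients outside $\Lambda$ to zero, evaluates (5.1) for $\nu\in\Lambda$, and divides by the value at $\nu=(n)$.

Let $P'$ be the function whose transform equals $\hat P$ on $\Lambda$ and vanishes elsewhere. By Proposition 5, the algorithm's output and the true posterior coefficient are, respectively,
$$\widehat{LP'}_\nu\big/\widehat{LP'}_{(n)}\qquad\text{and}\qquad\widehat{LP}_\nu\big/\widehat{LP}_{(n)}.$$
We call the algorithm *exact at $\nu$* if its output there is defined and the two agree. This is our only use of Section 5.

### 6.1 Exactness at low orders

**Theorem 7** (HGG, Theorem 21). *Let $0\le q\le p<n$. Suppose that $\Lambda$ contains every partition of order at most $p$, and that $\hat L$ vanishes at every partition of order greater than $q$. Then Kronecker conditioning is exact at every $\nu$ of order at most $p-q$.*

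*Proof.* It suffices to show that $\sum_\sigma(P-P')(\sigma)L(\sigma)\rho_\nu(\sigma)=0$ for these $\nu$, since the case $\nu=(n)$ takes care of the denominators. Expand $P-P'$ and $L$ in the functions (4.2). Each entry of our sum becomes a linear combination of sums
$$\sum_{\sigma\in S_n}\langle u_1,\sigma v_1\rangle\,\langle u_2,\sigma v_2\rangle\,\langle u_3,\sigma v_3\rangle,\tag{6.1}$$
with $v_1\in V_\lambda$, $v_2\in V_\mu$ and $v_3\in V_\nu$, where $\lambda_1<n-p$ and $\mu_1\ge n-q$. By linearity, we may replace $v_1$ by a polytabloid $e_t$, and $v_2,v_3$ by tabloids $s,s'$ of shapes $\mu,\nu$. The first row of $s$ omits at most $q$ labels, and that of $s'$ omits at most $p-q$, so at least $n-p$ labels lie in both first rows. As $t$ has fewer than $n-p$ columns, two of these labels share a column of $t$. By (4.1), their transposition $\pi$ fixes $s$ and $s'$ and negates $e_t$. The substitution $\sigma\mapsto\sigma\pi$ therefore turns (6.1) into its own negative, so (6.1) is zero. ∎

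**Example 8.** Take five people, with $p=2$ and $q=1$. In a typical term, the likelihood factor looks only at Alice's track and the queried marginal looks only at Bob's. Every discarded shape has at most two columns, so two of the other three people share a column. Swapping them reverses the sign of the discarded component and leaves the other two factors unchanged.

### 6.2 General bandlimits

HGG print their theorem with $\lambda^{MIN}=(n-p,\lambda_2,\dots)$ and with $\hat L$ supported on the partitions dominating $(n-q,\mu_2,\dots)$. The conclusion is exactness at the partitions dominating $(n-|p-q|,\dots)$.

Theorem 7 gives this conclusion, for all choices of the last two tails, under two conventions: $q\le p$, and $\lambda^{MIN}=(n-p,1,\dots,1)$. HGG's proof tacitly uses both, and their illustrations of the theorem satisfy both. Neither can simply be dropped.

**Example 9.** Consider Example 1 with $n\ge4$. The space $M_{(n-1,1)}$ is the sum of the constant vectors and $V_{(n-1,1)}$. So $\hat L$ is supported on $(n)$ and $(n-1,1)$, and the two posteriors, having different first-order marginals, differ at $(n-1,1)$.

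In any tabloid with at most two rows, two of the labels $1,2,3$ share a row. Their transposition fixes the tabloid, and right multiplication by it exchanges $P^+$ and $P^-$. Hence the two priors have the same coefficients at $(n)$, $(n-1,1)$ and $(n-2,2)$.

With $\lambda^{MIN}=(n)$ or $\lambda^{MIN}=(n-2,2)$, the algorithm thus receives the same input for both priors. It must be wrong at $(n-1,1)$ for at least one of them. Yet $|p-q|=1$ in both cases.

To treat arbitrary bandlimits, we replace the pigeonhole step with its classical refinement.

**Lemma 10.** *Let $t$ be a tableau of shape $\lambda$. Divide the labels into blocks whose sizes form the partition $\gamma$. If $\lambda\not\trianglerighteq\gamma$, then two labels share both a block and a column of $t$.*

*Proof.* Otherwise the $i$ largest blocks have at most $\min(i,h)$ labels in a column of height $h$. Summing over the columns gives $\gamma_1+\dots+\gamma_i\le\lambda_1+\dots+\lambda_i$ for every $i$. ∎

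The *cells* of two tabloids $s,s'$ are the nonempty intersections of a row of $s$ with a row of $s'$. Let $\gamma(s,s')$ be the partition formed by the sizes of the cells.

**Theorem 11.** *Let $\lambda^{MIN}$, $\beta$ and $\kappa\ne(n)$ be partitions of $n$. The following are equivalent.*

1. *For every prior, and every likelihood with $\hat L$ supported on $\{\mu:\mu\trianglerighteq\beta\}$, Kronecker conditioning is exact at all $\nu\trianglerighteq\kappa$.*
2. *For all tabloids $s$ of shape $\mu\trianglerighteq\beta$ and $s'$ of shape $\nu\trianglerighteq\kappa$, we have $\gamma(s,s')\trianglerighteq\lambda^{MIN}$.*

*Proof.* Assume (2). Taking $\mu=(n)$ shows that every $\nu\trianglerighteq\kappa$ lies in $\Lambda$. As before, reduce to (6.1) with vectors $e_t,s,s'$, where now $t$ has shape $\lambda\not\trianglerighteq\lambda^{MIN}$. Then $\lambda\not\trianglerighteq\gamma(s,s')$, so Lemma 10 gives two labels that share a cell and a column of $t$. Their transposition fixes $s$ and $s'$ and negates $e_t$, so (6.1) vanishes.

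The converse is proved in Appendix A. ∎

In the omitted case $\kappa=(n)$, the only coefficient concerned equals $1$ whenever the output is defined. Every other case of the printed statement is an instance of (1). It is therefore either false or proved by the swap.

## 7 Related work

### 7.1 Previous proofs of exactness

The exactness theorem is due to HGG, whose report later appeared in journal form (Huang et al., 2009). Our numbering and our remarks on wording refer only to the 2008 report. Their proof obtains the symmetry of tensor product multiplicities from characters. It then invokes Murnaghan's (1938) theorem that the order of a constituent of $\rho_\mu\otimes\rho_\nu$ is at most the sum of the orders of $\mu$ and $\nu$. Here that theorem is a by-product: summing (6.1) over diagonal entries shows that the relevant inner product of characters is zero.

The shortest alternative we know goes through polynomial degree. A function has its Fourier transform supported in orders at most $k$ if and only if it is a polynomial of degree at most $k$ in the indicators $\mathbb 1\{\sigma(i)=j\}$. This characterization has roots in (Diaconis, 1989), and it is Theorem 7 of (Ellis et al., 2011), whose proof uses the branching rule. Hamaker and Rhoades (2022) give an exposition. Even-Zohar (2020, Lemma 3) proves a dual statement directly from Young symmetrizers, which is close to our method.

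Exactness follows from both directions of that characterization, together with the subadditivity of degree and orthogonality. Our count of omitted labels plays the role of subadditivity. The saving is that the characterization never has to be proved, because we expand the discarded factor in polytabloids and the other two factors in tabloids.

The cancelling transposition is itself classical. It is the device behind the sign and dominance lemmas in the construction of the irreducibles, and Lemma 10 is the dominance lemma (Sagan, 2001, Sections 2.2 and 2.4). Intersections of rows are the standard way to decompose $M_\mu\otimes M_\nu$ (James & Kerber, 1981, Section 2.9). Vallejo (2000) studies the related question of which constituents of a tensor product are minimal in the dominance order.

### 7.2 Previous proofs of the product formula

HGG prove Proposition 5 by multiplying two inversion formulas and rearranging the result with four matrix identities. Belis et al. (2026) follow the same derivation. That proof is already short, and we claim only that the double count avoids the algebra and explains the constants as numbers of copies.

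The two ingredients of the double count are well known. The entrywise product of two matrices is a principal submatrix of their Kronecker product (Horn & Johnson, 1991, Section 5.1). The splitting of $R\otimes R$ into $|G|$ copies of $R$ is a finite case of Fell's absorption principle.

## 8 Conclusions

Bandlimited conditioning is exact at low orders because each discarded component of the prior changes sign under a swap that the likelihood term and the queried marginal cannot detect. This proves HGG's guarantee directly from the construction of the irreducibles. With the dominance lemma in place of the pigeonhole principle, the same swap gives a necessary and sufficient condition for arbitrary bandlimits.

## A Constructing indistinguishable priors

We prove that (1) implies (2) in Theorem 11 by generalizing Example 1. None of the exactness proofs depends on this appendix.

Suppose that (2) fails for tabloids $s,s'$ of shapes $\mu\trianglerighteq\beta$ and $\nu\trianglerighteq\kappa$. We may assume $\nu\ne(n)$. Indeed, if $\nu=(n)$, then $\mu\not\trianglerighteq\lambda^{MIN}$, and we replace $s'$ by any tabloid of shape $\kappa$. Any $i$ cells lie within at most $i$ rows of $s$, so $\mu\trianglerighteq\gamma(s,s')$ and the condition still fails. Write $\gamma=\gamma(s,s')$.

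**The likelihood and the query.** Put $F(\sigma)=\mathbb 1\{\sigma s=s\}$ and $H(\sigma)=\mathbb 1\{\sigma s'=s'\}$. If $t$ has shape $\lambda\not\trianglerighteq\mu$, Lemma 10 gives a transposition that fixes $s$ and negates $e_t$, so $\sum_\sigma F(\sigma)\,\sigma e_t=0$. Thus $\hat F$ is supported on partitions dominating $\mu$. Likewise, $\hat H$ is supported on partitions dominating $\nu$.

For $0<\eta\le1$, the likelihood $L=\eta+F$ is therefore allowed in (1). It may be halved to take values in $[0,1]$ without changing any posterior. Moreover, $H$ is a linear combination of entries of the $\rho_\lambda$ with $\lambda\trianglerighteq\kappa$. The posterior's coefficients at these partitions thus determine the posterior probability that $H=1$.

**The priors.** Let $t$ be a tableau of shape $\gamma$ whose rows are the cells of $s,s'$. Let $K^+$ and $K^-$ be the sets of even and odd elements of $K_t$.

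If $\lambda\in\Lambda$, then $\gamma\not\trianglerighteq\lambda$. By Lemma 10, each tabloid $w$ of shape $\lambda$ is fixed by a transposition in $K_t$, so
$$\sum_{\sigma\in K_t}\operatorname{sgn}(\sigma)\,\sigma w=0.$$
Hence the indicators of $K^+$ and $K^-$ have the same coefficients throughout $\Lambda$. Taking $\lambda=(n)$ shows that the two sets have the same size $m$.

Since $\nu\ne(n)$, there is a permutation $x$ with $H(x)=0$. Let $\delta_x$ be the point mass at $x$. The two priors
$$P^\pm=\frac{\delta_x+\eta\,\mathbb 1_{K^\pm}}{1+\eta m}$$
give the algorithm identical inputs.

**The posteriors.** An element of $K_t$ with $F=H=1$ preserves every row and every column of $t$, so it is $\epsilon$. Thus $L=\eta$ at every element of $K^-$ with $H=1$. Under $P^-$, the posterior odds of $H=1$ against $H=0$ are therefore at most
$$\frac{m\eta^2}{L(x)}.$$

Under $P^+$, the identity contributes to the event $H=1$. Since $\eta\le L\le2$, the odds are at least
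$$\frac{\eta}{L(x)+2m\eta}\ \ge\ \frac{\eta}{(1+2m)L(x)}.$$

For $\eta<1/(m(1+2m))$ the two odds differ, so the two posteriors differ at some partition dominating $\kappa$. The algorithm returns the same output for both priors, and so (1) fails. ∎
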